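# An Exponential Lower Bound for the Curved-Search and Newton Methods with Exact Search on Trip Distribution Problems

Claude

*Autonomous unpublished manuscript*

*Fang and Tsao solved the entropy-based trip distribution problem by a curved search on its unconstrained dual. They proved global and quadratic convergence and observed iteration counts almost independent of problem size. We show that the count has no polynomial bound. For every large $n$ we construct a problem with at most $100n$ origins and $100n$ destinations, and with data of $O(n^4)$ bits each. On this problem the algorithm, started at zero and using exact searches, leaves more than half of the trips of every origin undistributed for $2^n$ iterations. This holds for all tuning parameters with $\alpha_k/\beta_k^2$ below a fixed bound, and hence for Newton's method with exact line search on two-marginal entropic optimal transport. With linear costs and two extra origins, the conclusion persists for the original origins when the parameters are chosen for greatest decrease at every iteration. In the examples the entropy weight is exponentially small relative to the largest cost, and the quadratic costs are zero or very small.*

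The doubly constrained gravity model, together with its extension to quadratic congestion cost, is described by the following program.

Program Q:

$$\text{Minimize}\quad \mu\sum_{i,j}h_{ij}\ln h_{ij}+\sum_{i,j}c_{ij}h_{ij}+\frac12\sum_{i,j}d_{ij}h_{ij}^2$$

$$\text{subject to:}\quad \sum_j h_{ij}=O_i,\qquad \sum_i h_{ij}=D_j,\qquad h_{ij}\ge0,$$

where $\mu>0$, $d_{ij}\ge0$, and the positive totals $O_i$ and $D_j$ have equal sums. When all $d_{ij}$ vanish, this is the problem of matrix scaling, or entropic optimal transport.

Fang and Tsao [7] applied the curved-search method of Ben-Tal, Melman and Zowe [4] to the dual of Program Q. Their random problems typically needed about ten iterations, whether there were 10 origins or 400. Their theorems are asymptotic, so it is natural to ask whether they can be strengthened to a bound that explains these counts, perhaps after tuning the parameters. The same question arises for Newton's method, whose local behavior on this dual was also studied by Brauer et al. [5].

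The negative results known to us do not answer it. Mascarenhas [13] and Jarre and Toint [10] constructed convex functions on which Newton's method with line search fails, but these are not duals of Program Q. Karimireddy, Stich and Jaggi [11] gave a two-variable exponential example in which a single exact Newton step makes almost no relative progress. For matrix scaling, He [9] proved a lower bound linear in the order of the matrix. It covers methods that change each entry by a bounded factor per step, such as the box-constrained Newton method of [6], whereas exact searches obey no such restriction. The exponential bound of Allamigeon et al. [2] concerns interior-point methods on general linear programs with exponentially long data.

In this paper we prove a lower bound that is exponential in the number of zones, using only trip distribution constraints and data of polynomial length. It applies to exact searches from the zero starting point used in [7]. The difficulty lies in the algorithm, since matrix scaling itself admits polynomial-time methods [14].

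Section 1 recalls the algorithm and explains the idea. Section 2 constructs the problems, Section 3 analyzes one step, and Section 4 proves the lower bound. Section 5 treats optimally tuned parameters, a form of the plane search discussed by Shea and Schmidt [15]. Section 6 lists what remains open.

## 1. THE DUAL PROGRAM AND THE CURVED-SEARCH ALGORITHM

Call an origin/destination pair $e$ an *arc*. Delete the redundant constraint of one destination, and write the others as $\mathbf{Ah}=\mathbf b$, where $\mathbf A$ has columns $\mathbf a_e$. Following [7], let $h_e(\mathbf w)>0$ solve

$$\mu\ln h_e+d_eh_e=\mathbf a_e^T\mathbf w-c_e-\mu .$$

The dual, in minimization form, is

$$\text{Program D:}\qquad \min_{\mathbf w}\ f(\mathbf w)\equiv\sum_e\Big(\mu h_e(\mathbf w)+\tfrac12d_eh_e(\mathbf w)^2\Big)-\mathbf b^T\mathbf w .$$

Its gradient is $\mathbf g=\mathbf{Ah}-\mathbf b$, and its Hessian is $\mathbf H=\mathbf A\,\mathrm{diag}\big(h_e/(\mu+d_eh_e)\big)\mathbf A^T$. With both evaluated at $\mathbf w_k$, the curved search forms

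$$\mathbf d_k=-\beta_k\frac{|\mathbf g|^2}{\mathbf g^T\mathbf H^{-1}\mathbf g}\mathbf H^{-1}\mathbf g,\qquad \mathbf z_k=-\alpha_k|\mathbf g|\,\mathbf g. \tag{1}$$

It takes for $\mathbf w_{k+1}$ a minimizer of $f$ on the curve $\mathbf w_k+t\mathbf d_k+\frac12t^2\mathbf z_k$, $t>0$. The experiments of [7] use $\alpha_k=\beta_k=1$. The choice $\alpha_k=0$ gives Newton's method with exact line search.

Our idea is as follows. Suppose that the flows are concentrated on a spanning tree. The Newton direction then changes the logarithm of each tree flow at the rate

$$\frac{\text{basic flow}}{\text{current flow}}-1,$$

where the basic flows solve the constraints on the tree. If one rate is negative and dominant, the search continues until a new arc enters the tree, which is a dual simplex pivot. The step is only a tiny fraction of the full Newton step, so most flows keep their old values. These flows form a memory that selects the next pivot. We program this memory to run a smaller copy of the problem, reset it, and run it again.

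The underlying geometry is a deformed cube in the manner of Klee and Minty [12] and Amenta and Ziegler [3]. Doubling constructions for network pivots go back to Zadeh [16], and counters with reset phases appear in [8]. The task here is to make Newton steps carry out the resetting.

## 2. A FAMILY OF TRIP DISTRIBUTION PROBLEMS

Throughout, $n$ is sufficiently large, norms are Euclidean, and constants in $O(\cdot)$ are absolute. Put $T=16(n+1)$, $N=98n+44$, and

$$K=4^n,\quad \Lambda=K^{4T+4},\quad M=\Lambda^{2T+1},\quad G=M^{10},\quad U=G^{N+2},\quad \varepsilon=U^{-2},$$

$$F_j=\Lambda^{2j},\qquad \tau_a=K^{4a}/\Lambda,\qquad W_v=G^v .$$

Note that $\tau_a\le K^{-4}$ for $a\le T$. Also $\ln U=O(n^4)$, so $e^K$ exceeds every fixed power of $U$.

**Crews and trains.** There are *crews* $C(i,k)$ for $0\le i\le n$ and $1\le k\le4$, ordered lexicographically. Each has a rank, a list and a call, given in Table I. For $i=0$ all lists are empty, and the calls of $C(0,1)$ and $C(0,2)$ are instead 1 and 2.

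TABLE I. *The crews of level $i$*

| Crew | Rank | List | Call |
|---|---|---|---|
| $C(i,1)$ | $3i$ | $C(i-1,1),\ C(i-1,2),\ C(i-1,3)$ | $3i-3$ |
| $C(i,2)$ | $3i+1$ | $C(i-1,1),\ C(i-1,2),\ C(i-1,4)$ | $3i-3$ |
| $C(i,3)$ | $3i+2$ | empty | $3i+4$ |
| $C(i,4)$ | $3i+2$ | empty | $3i+5$ |

A crew consists of four *trains*, described in Table II. Number all trains consecutively $j=1,\dots,T$, crew by crew. Write $\sigma_j$, $\theta_j$ and $\lambda_j$ for the sign, threshold and alarm of train $j$, so that $1\le\theta_j,\lambda_j\le T$. Put $B_j=F_j\tau_{\theta_j}/K^2$.

TABLE II. *The trains of a crew with rank $r$ and call $r'$*

| Train | Sign | Threshold | Task | Alarm |
|---|---|---|---|---|
| first | $-1$ | $3r+2$ | brake the first and fourth trains of the listed crews | $3r+3$ |
| second | $+1$ | $1$ | arm the trains braked by the first | $3r'+2$ |
| third | $+1$ | $3r+3$ | brake the third trains of the listed crews, and the second train of its own crew | $3r+4$ |
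| fourth | $-1$ | $3r+4$ | arm the trains braked by the third | $1$ |

Thus a train $q$ is braked by a train $j>q$ of the same sign, and then armed by train $j+1$, of the opposite sign.

Train $j$ consists of a *brake* and a sequence of *cars*. Each car $v$ has a *duration* $t_v$. The sequence contains:

- for each train $q$ to be braked, two consecutive cars with *target* $q$ and durations $\tau_0$ and $\Lambda^{-2T}$, in this order;
- for each train $q$ to be armed, one car with target $q$ and duration $\kappa\Lambda^{-2}$, where $\kappa=\lceil\ln(F_{j-1}/B_q)\rceil=O(n^3)$;
- a last car, with no target and with duration $\tau_{\lambda_j}$.

A train has at most 13 cars, and all but the last have duration at most $\tau_0$.

**Zones.** The cars and brakes are the zones $1,\dots,N$. They are numbered train by train. Within a train the numbering goes from the last car up to the first car, and then to the brake. There is one further zone, numbered 0. Every zone is both an origin and a destination, and the deleted constraint is that of destination 0.

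Each zone $v\ge1$ has a sign $\sigma(v)$, a supply $m_v$, and two *parents* with smaller numbers.

- A car $v$ of train $j$ has sign $\sigma_j$. Its *front parent* is the next car, and its *rear parent* is the brake of its target. For the last car both parents are 0. With $\ell_v=F_jt_v/W_v$, its supply is $-\sigma_j\ell_v$, plus $\sigma_jF_j$ if it is the first car.
- The brake of train $j$ has sign $-\sigma_j$ and supply $-\sigma_jF_j$. Its front parent is 0, and its rear parent is the first car of train $j$.

Let $m_0=-\sum_{v\ge1}m_v$. Since $1/M\le F_jt_v\le M$, any two cars $v<u$ satisfy

$$2G^{-N-1}\le \ell_u\le M^{-8}\ell_v,\qquad \ell_v\le M^{-9}. \tag{2}$$

If $\sigma(v)=+1$, the *front arc* of $v$ goes from $v$ to its front parent, and the *rear arc* goes from the rear parent to $v$. If $\sigma(v)=-1$, both directions are reversed. Assign normalized costs $\hat c_e$ and widths $W_e$ as follows.

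| Arc | $\hat c_e$ | $W_e$ |
|---|---|---|
| intrazonal arc $(v,v)$ | $0$ | $G$ |
| rear arc of $v$ | $0$ | $W_v$ |
| front arc of $v$ | $W_v$ | $W_v$ |
| every other arc | $W_{N+1}$ | $W_{N+1}$ |

Let $\hat{\mathbf b}$ have origin totals $M+m_v$ and destination totals $M$. For any coefficients $0\le\hat d_e\le U^{-4}$, define

$$s_e(\mathbf y)=\mathbf a_e^T\mathbf y-\hat c_e,\qquad \ln x_e+\hat d_ex_e=s_e,\qquad \Phi(\mathbf y)=\sum_e\big(x_e+\tfrac12\hat d_ex_e^2\big)-\hat{\mathbf b}^T\mathbf y .$$

We call $x_e$ the *flow* on $e$.

**Positions.** A *position* places each zone $v\ge1$ at the front or at the rear, thereby selecting one of its two arcs and parents. The selected arcs and the intrazonal arcs form a spanning tree of the origin/destination graph. A subscript $v$ on an arc quantity refers to the tree arc of zone $v$. Table III names four states of a train and assigns *nominal flows* to their arcs. The nominal intrazonal flow is $M/3$.

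TABLE III. *States of train $j$, with nominal flows*

| State | Brake | Cars |
|---|---|---|
| spent | front, $F_j$ | front, $F_j$ |
| braked by $j'$ | rear, $F_{j'}$ | front, $F_j$ |
| ready | rear, $B_j$ | rear, $\ell_v$ |
| running | front, $F_j$ | a proper initial segment at the front, $F_j$; the rest at the rear, $\ell_v$ |

The first rear car of a running train is its *leading car*. A running train is *starting* if all its cars are at the rear.

A crew is *spent* if all its trains are spent. It is *ready* if its second train is spent and the other three are ready. It is *starting* if it is like a ready crew except that its first train is starting.

**The instance.** In the initial position $C(n,1)$ is starting, $C(n,2)$ and $C(n,3)$ are ready, and all other crews are spent. Tree columns form a basis, so we may define $\mathbf y_0$ by prescribing $s_e$ on the tree. Choose each $s_e(\mathbf y_0)$ within $1/G$ of the logarithm of the nominal flow, with $s_e(\mathbf y_0)-\ln M$ an integer multiple of $1/G$. For a given $\mu$, take

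$$O_v=1+m_v/M,\qquad D_v=1,\qquad c_e=\mu\big(\ln M-1-s_e(\mathbf y_0)\big),\qquad d_e=\mu M\hat d_e. \tag{3}$$

Every column is an integer combination of tree columns with coefficients summing to 1, so every $c_e/\mu$ is rational. Substitution gives, for $\mathbf y=\mathbf y_0+\mathbf w/\mu$,

$$h_e(\mathbf w)=x_e(\mathbf y)/M,\qquad f(\mathbf w)=(\mu/M)\,\Phi(\mathbf y)+\text{constant}. \tag{4}$$

## 3. NEWTON STEPS AS PIVOTS

Fix a position. Define the *basic flows* $x_e^*$ by $\sum_{\text{tree}}x_e^*\mathbf a_e=\hat{\mathbf b}$, and put $\rho_e=x_e^*/x_e-1$ for tree arcs. Say that $\mathbf y$ *fits* the position if $|s_e|\le W_e/M$ on every tree arc.

For a nontree arc $e'$ we have $\mathbf a_{e'}=\sum_eZ_{ee'}\mathbf a_e$, where $Z_{ee'}=\pm1$ on the fundamental cycle of $e'$ and $Z_{ee'}=0$ elsewhere. Hence

$$s_{e'}=-\hat c_{e'}+\sum_eZ_{ee'}(s_e+\hat c_e). \tag{5}$$

Suppose that $e'$ is the unselected arc of a zone $u$. Its cycle contains the tree arc of $u$ with coefficient $-1$, and otherwise only intrazonal arcs and tree arcs of lower zones. All remaining nontree arcs have cost and width $W_{N+1}$. Therefore, at a fitting point,

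$$s_{e'}=-W_{e'}\big(1+O(N/M)\big),\qquad\text{and}\quad W_e\le W_{e'}\ \text{ whenever } Z_{ee'}\neq0. \tag{6}$$

Let $\mathcal L=\{\mathbf y\mid\Phi(\mathbf y)\le\Phi(\mathbf y_0)+1\}$.

LEMMA 1. *On $\mathcal L$, the quantities $x_e$, $|s_e|$, $2|\mathbf y|$, $|\nabla\Phi(\mathbf y)|$ and $\Phi(\mathbf y_0)-\Phi(\mathbf y)$ are all at most $U$.*

*Proof.* The flows $\bar x_{uv}=(M+m_u)/(N+1)$ satisfy the constraints and lie in $[1,M]$. Up to a constant, $\Phi=\sum_e\psi_e$, where

$$\psi_e=x_e+\tfrac12\hat d_ex_e^2-\bar x_es_e\ \ge\ \tfrac34x_e-\bar x_e\ln x_e\ \ge\ \tfrac14x_e+|\ln x_e|-8M^2 .$$

For $x_e\ge1$, the last inequality uses $(M+1)\ln x_e\le4M\sqrt{x_e}\le x_e/2+8M^2$. By (6), $\sum_e\psi_e=O(N^2MG^{N+1})$ at $\mathbf y_0$. Thus $x_e$, $|s_e|$ and $\Phi(\mathbf y_0)-\Phi(\mathbf y)$ are at most $O(N^2MG^{N+1})$ on $\mathcal L$. Each coordinate of $\mathbf y$ is a signed sum of $O(N)$ terms $s_e+\hat c_e$, and $\nabla\Phi=\mathbf{Ax}-\hat{\mathbf b}$. Since $G/M$ exceeds every fixed power of $N$, the lemma follows. □

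Let $\mathbf p=-[\nabla^2\Phi(\mathbf y)]^{-1}\nabla\Phi(\mathbf y)$. Call a step from $\mathbf y\in\mathcal L$ to $\mathbf y^+\in\mathcal L$ *admissible*, with *length* $t\ge0$, if

$$|\mathbf y^+-\mathbf y-t\mathbf p|\le\varepsilon,\qquad \nabla\Phi(\mathbf y^+)^T\mathbf p\ge-\varepsilon|\mathbf p|,\qquad \nabla\Phi(\mathbf y^+)^T\mathbf p\le\varepsilon|\mathbf p|\ \text{ if } t>0. \tag{7}$$

A Newton step with exact line search is admissible. A superscript $+$ will denote values at $\mathbf y^+$.

LEMMA 2. (*Pivot Lemma*) *Let $\mathbf y\in\mathcal L$ fit a position. Let $v$ be a zone with $x_v^*\le-G^{-N-1}$ and $R\equiv|\rho_v|\ge G$, and let $\bar v$ be its unselected arc. Suppose that every other tree arc $e$ satisfies*

$$|\rho_e|\le M^{-7}R,\qquad (x_e+|x_e^*|)\,|\rho_e|\le M^{-7}|x_v^*|R,\qquad -W_e/M\le\rho_eW_v/R\le1 . \tag{8}$$

*Then $|\mathbf p|\ge G/2$, and every admissible step from $\mathbf y$ satisfies*

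$$t=\big(1+O(N/M)\big)W_v/R,\qquad x^+_{\bar v}=\big(1+O(NM^{-7})\big)|x_v^*|, \tag{9}$$

$$\ln x_e^+=\ln x_e+t\rho_e+O(1/G)\quad\text{for every other tree arc } e. \tag{10}$$

*Proof.* Put $\delta_e=\mathbf a_e^T\mathbf p$ and $\eta=NM^{-7}$. By Lemma 1, on $\mathcal L$ we have $\ln x_e=s_e+O(\varepsilon)$, and the Hessian weights $\omega_e=x_e/(1+\hat d_ex_e)$ equal $x_e(1+O(\varepsilon))$. In the tree basis, the Newton equations read

$$\omega_e\delta_e+\sum_{e'}Z_{ee'}\omega_{e'}\delta_{e'}=x_e^*-x_e-\sum_{e'}Z_{ee'}x_{e'},\qquad \delta_{e'}=\sum_eZ_{ee'}\delta_e .$$

By (6), $x_{e'}/x_e\le e^{-G/2}$ whenever $Z_{ee'}\ne0$. Division by $x_e$ gives $\delta_e=\rho_e+O\big(\varepsilon(1+\max_{\text{tree}}|\delta|)\big)$. Hence

$$\delta_e=\rho_e+O(\varepsilon R)\quad\text{on the tree}.$$

It follows that $\delta_{\bar v}=R(1+O(\eta))$ and $R/2\le|\mathbf p|=O(N^2R)$.

Since $x_{\bar v}^+\le U$, Equation (6) forces $t\le2W_v/R$. This proves (10). By (8), the other tree arcs have $x_e^+\le8x_e$ and $|s_e^+|\le4W_e/M$. For the arc of $v$ we have $x_v^+\le2x_v=2|x_v^*|/(R-1)$ and $|s_v^+|\le3W_v$. That arc lies on the cycle of a nontree arc $e'\ne\bar v$ only if $W_{e'}\ge GW_v$. So (5) gives $s_{e'}^+\le-G/2$ for all nontree arcs $e'\ne\bar v$.

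Now consider the identity

$$\nabla\Phi(\mathbf y^+)^T\mathbf p=\sum_{\text{tree}}(x_e^+-x_e^*)\delta_e+\sum_{\text{nontree}}x_{e'}^+\delta_{e'} .$$

The arc of $v$ contributes $-|x_v^*|R(1+O(\eta))$, and $\bar v$ contributes $x_{\bar v}^+R(1+O(\eta))$. Every other tree arc contributes at most $8(x_e+|x_e^*|)(|\rho_e|+O(\varepsilon R))$ in absolute value. This is $O(M^{-7}|x_v^*|R)$, by (8) and because $\varepsilon U\le|x_v^*|/G$. The remaining nontree terms and the tolerance $\varepsilon|\mathbf p|$ are $O(\eta|x_v^*|R)$ in total.

The second condition of (7) therefore gives $x^+_{\bar v}\ge(1-O(\eta))|x_v^*|$, which by (6) requires $t>0$. The third condition then gives the formula for $x_{\bar v}^+$. In particular $s_{\bar v}^+=O(n^4)$, and (6) yields the formula for $t$. □

We call such a step a *pivot on $v$*. After it, we move $v$ to its other side in the position.

## 4. AN EXPONENTIAL LOWER BOUND

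We first compute the basic flows. Let $S_v$ be the total supply of $v$ and its descendants under the selected parents. Flow conservation gives

$$x_v^*=\sigma(v)S_v\ \text{ at the front},\qquad x_v^*=-\sigma(v)S_v\ \text{ at the rear}, \tag{11}$$

and $x_e^*=M(1+O(N/\Lambda))$ on intrazonal arcs. Descendants have higher numbers. By (2), the terms $\ell_u$ therefore contribute $O(M^{-9})$ to every $S_v$, and $-\sigma(v)\ell_v(1+O(M^{-8}))$ when $v$ is a car.

A brake at the rear cancels the supply $\sigma_jF_j$ of the first car of its train. With the brake at the front, this supply passes through the front cars. It then goes to zone 0, or through the leading car to the rear parent of that car. Up to the errors just described, we obtain the following.

- (a) The brake of train $j$ has basic flow $F_j$ at the front and $-F_j$ at the rear.
- (b) In a spent or running train $j$, the front cars have basic flow $F_j$, the leading car has $-F_j$, and the other rear cars have $\ell_v$.
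- (c) In a train whose brake is at the rear, the front cars have basic flow $-\ell_v$ and the rear cars have $\ell_v$.
- (d) The exception is the target of the leading car of a running train $j$. All cars of this target will be at the front whenever we use these rules. Its brake has $\sigma_jF_j$ added to $S_v$. If that brake is at the rear, so do all its cars.

Consider a sequence $\mathbf y_0,\mathbf y_1,\dots$ of admissible steps. For $k\le K$, call $\mathbf y_k$ *regular* if one train is starting, every other train is spent, braked or ready, and:

- (R1) the logarithm of each tree flow is within $(k+1)K^{-3/2}$ of that of its nominal value, with an extra allowance of 2 for brakes of ready trains;
- (R2) in each spent or braked train, the logarithms of the car flows differ by at most $(k+1)M^{-6}$.

The point $\mathbf y_0$ is regular. Write $\approx$ for equality up to a factor $1+O(K^{-1/2})$.

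LEMMA 3. *Let $\mathbf y_k$ be regular, with $k\le K-100$ and train $j$ starting. Suppose that the trains it is to brake are spent, and that those it is to arm are braked by $j-1$. Suppose also that, among the ready trains and those to be armed, exactly one train $j'$ has $\theta_{j'}\le\lambda_j$, and that $\theta_{j'}=\lambda_j$.*

*Then after at least 1 and at most 100 steps the iterate is regular again. Train $j$ is then spent, its targets have become braked or ready as prescribed, and $j'$ has passed from ready to starting. No other train has changed state.*

*Lemma 2 applies at each of these steps, with $t\le2K^{-4}$. Throughout, the intrazonal flows are $\approx M/3$ and all other flows are at most $2F_T$.*

*Proof.* Call a tree arc *loose* if $x_e^*<0$ and $x_e\le e^{-K}$. Call it *quiet* in a step if $t|\rho_e|=O(K^{-2})$. By (10), a quiet arc continues to satisfy (R1). We follow the steps in order, maintaining (R1) for the arcs that are not loose. These arcs clearly meet the fitting condition.

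*Timed steps.* Suppose that no arc is loose and that $v$ is the leading car. By (b),

$$R\approx F_j/\ell_v=W_v/t_v,\qquad\text{so that}\quad R\ge G .$$

Moreover $|x_v^*|\ge1$. Every other tree arc has $x_e+|x_e^*|\le2M$ and $|\rho_e|\le M$. This verifies all of (8) except its last upper bound. That bound also holds, because a positive $\rho_e$ is $O(1)$ except in Case 2 below, where it is checked directly.

The step is thus a pivot on $v$ with $t\approx t_v$, and $v$ reaches the front with flow $F_j(1+O(NM^{-7}))$. Outside the target we have $\rho_e=O(1)$, except that the brake of a ready train $q$ has $-\rho_e$ of exact order $K^2/\tau_{\theta_q}$. If $v$ is not the last car, then $t_v\le\tau_0\le K^{-4}\tau_{\theta_q}$, so all these arcs are quiet.

*Free steps.* Suppose that the iterate fits, and that the lowest zone $v$ with a loose arc has $x_v^*\le-G^{-N-1}$. Then $R\ge e^{K/2}$, while every arc that is not loose has $|\rho_e|\le U$. Such arcs satisfy (8) and are quiet. If $v$ has the only loose arc, the step is therefore a pivot on $v$. Several loose arcs occur only in Case 3.

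*Evenness of the car flows.* While train $j$ runs, its front cars have $\rho_e=O(NM^{-7})$. By (10) their flows stay $F_j(1+O(NM^{-7}))$, so (R2) holds for train $j$ when it becomes spent.

In a spent or braked train, let $\Delta$ be the largest difference between logarithms of car flows. The basic flows of these cars differ by $O(M^{-9})$, and their flows exceed 1. So (10) gives

$$\Delta^+\le\Delta+O\Big(t\big(1+\max_{\text{cars}}|\rho_e|\big)\Delta+M^{-9}\Big). \tag{12}$$

When the cars are quiet, the increase is below $M^{-6}$, which preserves (R2).

It remains to follow the effect of each kind of leading car.

*Case 1: the first of two cars braking $q$.* Here $\sigma_q=\sigma_j$ and $q$ is spent. By (11) and (d), the brake of $q$ has basic flow $-(F_j-F_q)+O(M^{-9})$. For this brake,

$$-t\rho_e\approx\tau_0F_j/F_q\in[\Lambda,M].$$

It becomes loose and still meets the fitting condition, while the cars of $q$ are quiet. The next leading car has the same target, so the basic flow of the brake is still $\approx-F_j$. A free step moves the brake to the rear with flow $F_j(1+O(\Lambda^{-2}))$. Train $q$ is now braked by $j$.

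*Case 2: the second of these cars.* The brake and cars of $q$ have basic flows $\approx F_j$. For them,

$$|\rho_e|W_v/R=O(\Lambda^{-2T}F_j/F_q)=O(\Lambda^{-2}).$$

They satisfy (8) and are quiet. After this step $q$ is no longer the target.

*Case 3: a car arming $q$.* Here $\sigma_q=-\sigma_j$ and $q\le j-2$. The brake and cars of $q$ have basic flows $\approx-F_j$. For the brake,

$$-t\rho_e\approx\kappa\Lambda^{-2}F_j/F_{j-1}=\kappa .$$

The logarithm of its flow becomes $\ln F_{j-1}-\kappa+O(\kappa K^{-1/2})$, which is within 2 of $\ln B_q$. For the cars,

$$-t\rho_e\approx\kappa F_{j-1}/F_q\in[\Lambda,M].$$

Their flows fall below $e^{-K}$, with $|s_e|\le2M$. By (12), these flows still agree up to a factor $1+O(KM^{-5})$.

After this step $q$ is no longer the target. By (c), each car $u$ of $q$ has basic flow $\approx-\ell_u$ and is loose. We claim that these cars now pivot in increasing order of zone number.

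As long as $x_u\le2x_{u'}$ for loose cars $u<u'$, Equation (2) gives

$$|x_{u'}^*|\le2M^{-8}|x_u^*|,\qquad |\rho_{u'}|\le5M^{-8}|\rho_u| .$$

So (8) holds with the lowest loose car as $v$. That car moves to the rear with flow $\ell_v(1+O(NM^{-7}))$. For the cars that remain loose we have $\rho_u<\rho_{u'}<0$. By (10), the ratio $x_u/x_{u'}$ grows by at most a factor $1+O(1/G)$, so it stays below 2. Each $|s_u|$ grows by at most $W_u/G$ per step, so the iterates continue to fit. This proves the claim, and after at most 13 free steps $q$ is ready.

*Case 4: the last car.* Here $t\approx\tau_{\lambda_j}$, and train $j$ becomes spent. The brake of a ready train $q$ has $-t\rho_e$ of exact order $K^{2+4(\lambda_j-\theta_q)}$. For $q\ne j'$ it is quiet. For $q=j'$ the order is $K^2$, so the brake becomes loose and still meets the fitting condition. A free step moves it to the front with flow $F_{j'}(1+O(NM^{-7}))$. Train $j'$ is now starting.

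A train has at most 6 targets, so there are at most $13+6\cdot13+1<100$ steps. The bounds on $t$ and on the flows can be read off the cases. □

LEMMA 4. *In any sequence of admissible steps from $\mathbf y_0$, each iterate $\mathbf y_k$ with $k\le2^n$ has less than $0.4M$ units of flow leaving each origin. Each of the first $2^n$ steps has $|\mathbf p|\ge G/2$ and $t\le2K^{-4}$.*

*Proof.* Suppose that a crew with rank $r$ and call $r'$ is starting, that its listed crews are spent, and that every other crew is either spent or ready with rank above $r$. Suppose also that exactly one of the ready and listed crews has rank at most $r'$, and that its rank equals $r'$.

By Table II, Lemma 3 applies in turn to the first, third, fourth and second trains of the starting crew. Indeed, the trains of other ready crews have thresholds at least $3r+5$. No listed train is armed before the fourth train runs, and the alarm 1 of that train selects only the crew's own second train. After this *crew run* the crew is spent, its listed crews have been made ready, and the crew of rank $r'$ is starting.

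We prove the following statement by induction on $i$. Suppose that:

- $C(i,1)$ is starting;
- $C(i,2)$ and one crew $C'\in\{C(i,3),C(i,4)\}$ are ready;
- all other crews of level at most $i$ are spent, and each higher crew is ready or spent.

Then after $6\cdot2^i-4$ crew runs, $C'$ is starting, all other crews of level at most $i$ are spent, and the higher crews are unchanged.

For $i=0$, the crews $C(0,1)$ and $C(0,2)$ run in turn and $C'$ starts. For $i\ge1$, the run of $C(i,1)$ sets up the hypothesis at level $i-1$ with $C(i-1,3)$ in the role of $C'$. That crew eventually runs, and its call $3i+1$ starts $C(i,2)$. The run of $C(i,2)$ sets up level $i-1$ again, now with $C(i-1,4)$, whose call $3i+2$ starts $C'$. The rank conditions hold at every stage by Table I. The number of runs is $2(6\cdot2^{i-1}-4)+4=6\cdot2^i-4$.

The initial position satisfies the hypothesis for $i=n$. The whole process takes more than $2^n$ steps and at most $2400\cdot2^n\le K-100$ steps. So Lemma 3 is applicable throughout, and its bounds give the result. □

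THEOREM 1. (*Exponential Lower Bound*) *For every sufficiently large $n$ and every integer $\Gamma\ge1$, there are data $\mu,c_{ij},O_i,D_j$ for Program Q with the following properties.*

*(i) There are at most $100n$ origins and equally many destinations, with $D_j=1$, $|O_i-1|\le0.01$ and $0<c_{ij}<1$. All data are rational, with $O(n^4+\log\Gamma)$ bits each.*

*(ii) Let $0\le d_{ij}\le\mu^2$ be arbitrary. Apply the curved-search algorithm with exact searches to Program D, from $\mathbf w_0=\mathbf 0$. Let the parameters be chosen in any manner subject to $\beta_k>0$ and $0\le\alpha_k\le\Gamma\beta_k^2$. Then*

$$\sum_jh_{ij}(\mathbf w_k)<O_i/2\qquad\text{for every origin } i\text{ and every }k\le2^n .$$

*In particular, this holds for $\alpha_k=\beta_k=1$ and for Newton's method with exact line search.*

*Proof.* Use (3) with $\mu=1/(\Gamma U^4)$. Then $\hat d_e\le U^{-4}$. Part (i) follows from $\ln U=O(n^4)$, $m_v=O(M/\Lambda)$, and $-2G^{N+1}\le s_e(\mathbf y_0)\le\ln(M/3)+1/G$.

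For (ii), by (4) and Lemma 4 it suffices to show that the steps of $\mathbf y_k=\mathbf y_0+\mathbf w_k/\mu$ are admissible. The algorithm decreases $f$, so the iterates lie in $\mathcal L$ and $|\mathbf w_{k+1}-\mathbf w_k|\le\mu U$. Let $\bar t>0$ be the curve parameter chosen at iteration $k$. By (1),

$$\beta_k\bar t\,|\mathbf g|^2\le-\mathbf g^T(\mathbf w_{k+1}-\mathbf w_k)\le\mu U|\mathbf g|,\qquad |\mathbf d_k|\ge\beta_k|\mathbf g| .$$

Consequently,

$$\frac{\bar t^{\,2}|\mathbf z_k|}{2\mu}\le\Gamma\mu U^2=\varepsilon,\qquad \frac{\bar t\,|\mathbf z_k|}{|\mathbf d_k|}\le\Gamma\mu U=\frac{\varepsilon}{U}.$$

Since $\mathbf d_k$ is a positive multiple of $\mathbf p$, the first bound is the first condition of (7). Exactness of the search gives $\nabla\Phi(\mathbf y_{k+1})^T(\mathbf d_k+\bar t\,\mathbf z_k)=0$. With the second bound and $|\nabla\Phi|\le U$, we obtain $|\nabla\Phi(\mathbf y_{k+1})^T\mathbf p|\le\varepsilon|\mathbf p|$. □

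Note that the bound does not depend on a demanding stopping rule, since $|\nabla f(\mathbf w_k)|>0.49$ during all these iterations. It is consistent with Theorems 5 and 6 of [7], which describe only the eventual behavior of the sequence.

## 5. THE CASE OF OPTIMALLY TUNED PARAMETERS

The problem in Theorem 1 depends on the bound $\Gamma$. One might hope to escape by choosing $\alpha_k,\beta_k\ge0$ at every iteration, without any bound, so as to make $f(\mathbf w_{k+1})$ as small as possible. This amounts to minimizing $f$ over the cone

$$\{\mathbf w_k-t\mathbf H^{-1}\mathbf g-\gamma\mathbf g\mid t\ge0,\ \gamma\ge0\}. \tag{13}$$

We defeat this rule with two extra origins, which keep the gradient term occupied with the classical zigzag of steepest descent [1].

THEOREM 2. *For every sufficiently large $n$ there is an instance of Program Q with $\mu=1$, all $d_{ij}=0$, at most $100n$ origins and $100n$ destinations, and rational data of $O(n^4)$ bits each, having the following property. If $\mathbf w_0=\mathbf 0$ and each $\mathbf w_{k+1}$ minimizes $f$ over* (13)*, then $\sum_jh_{ij}(\mathbf w_k)<O_i/2$ for all $k\le2^n$ and all but two fixed origins $i$.*

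*Proof.* Put $Y=U^2$, $M_1=U^{30}$ and $M_2=U^{10}$. Add to the normalized problem two origins with totals $M_1,M_2$ and dual variables $u_1,u_2$. Raise the total of destination 0 by $M_1+M_2$. Give the two new arcs to destination 0 cost 0, and all other new arcs cost $U^2$. The normalized dual objective becomes

$$\Psi(\mathbf y,\mathbf u)=\Phi(\mathbf y)+\sum_{i=1}^2\big(e^{u_i}-M_iu_i\big)+\Xi,$$

where $\Xi\ge0$ is the total flow on the new arcs of cost $U^2$. Let $g_i=e^{u_i}-M_i$. Start at $\mathbf y_0$, with $g_i=Y(1+O(1/G))$ and with $u_i-\ln M$ rational of $O(n^4)$ bits. Convert to an instance of Program Q as in (3), dividing all totals by $M$ and taking $\mu=1$. The rule (13) is invariant under the change (4), so we work with $\Psi$.

Initially each scalar term exceeds its minimum by $O(Y^2/M_i)$, and $\Xi=O(e^{-U^2/2})$. By descent and Lemma 1, all iterates satisfy

$$\mathbf y\in\mathcal L,\qquad |u_i-\ln M_i|=O\big(\sqrt{U/M_i}\big). \tag{14}$$

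On this set, $\Xi$ and its first two derivatives are $O(e^{-U^2/2})$, while the inverse Hessian of $\Psi-\Xi$ has norm at most $e^{2U}$. So $\Xi$ changes the gradient and the Newton direction by less than $e^{-U}$. All estimates below absorb this error, and we suppress it. A step then has the form

$$\mathbf y^+=\mathbf y+t\mathbf p-\gamma\nabla\Phi(\mathbf y),\qquad u_i^+=u_i-(te^{-u_i}+\gamma)g_i .$$

We show by induction, for $2^n$ steps, that $Y/2\le|g_i|\le2Y$ and that the steps in $\mathbf y$ are admissible.

By (14) for $i=1$, we have $\gamma\le U^{-16}$. By Lemmas 1 and 4 it follows that $t\le U$ and $|\gamma\nabla\Phi|\le U^{-15}$, which gives the first condition of (7). The variable $u_i$ contributes

$$O\big(\sqrt{UM_i}\cdot Y/M_i\big)=O(U^{-5/2})$$

to the derivative of $\Psi$ with respect to $t$ at the new point. The optimality conditions for $t\ge0$ therefore give the other two conditions of (7). So the step is admissible, and $t\le2K^{-4}$ by Lemma 4.

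Since $\gamma M_2\le U^{-6}$, we now have $g_2^+=g_2(1+O(K^{-4}))$. Hence $g_2=Y(1+O(K^{-3}))$ throughout. If $\gamma$ were zero, we would likewise have $g_1^+=g_1(1+O(K^{-4}))$. The old and new gradients of $\Psi$ would then have a positive inner product, contrary to the optimality of $\gamma$. Thus $\gamma>0$, and the two gradients are orthogonal:

$$g_1^+g_1=-g_2^+g_2+O(U^2)=-Y^2\big(1+O(K^{-3})\big).$$

Therefore $\big|\ln|g_1/Y|\big|$ grows by $O(K^{-3})$ per step, which completes the induction. Lemma 4 now applies to the original origins. □

## 6. CONCLUSION

The convergence theorems of Fang and Tsao cannot be supplemented by an iteration bound that is polynomial in the length of the data, or subexponential in the number of zones. This is so even for linear costs, nearly uniform trip totals, and a tolerance of one half of each origin's trips. Tuning the parameters within a fixed bound on $\alpha_k/\beta_k^2$ does not help, and a slightly larger example defeats tuning for greatest decrease at every iteration.

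These are worst-case statements in exact arithmetic. The ratio of the largest cost to the entropy weight is exponentially large, so although the costs have polynomial length, the entries $e^{-c_{ij}/\mu}$ of the gravity matrix can be doubly exponentially small. The examples therefore do not conflict with the computational experience reported in [7]. We have not treated backtracking searches, warm starts by balancing, substantial quadratic costs, or unbounded parameters chosen by looking several iterations ahead. Whether the last of these can make the curved search polynomial is an open question.
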